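\documentclass[reprint,twocolumn,aps,physrev]{revtex4-2}
\usepackage{amsmath,amssymb,booktabs,microtype,hyperref}
\newcommand*{\tran}{^{\mkern-1.5mu\mathsf{T}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Ro}{R_{\mathrm{opt}}}
\newcommand{\Rp}{R_{\mathrm{proj}}}
\newcommand{\Ra}{R_{\mathrm{any}}}

\begin{document}\frenchspacing
\title{Optimal data coarse graining for Gaussian ridge regression is a phase separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Removing weak features can lower the risk of optimally tuned ridge regression. But a scheme that knows which features are weak already knows something about the task. We ask how that knowledge is best spent.
We take $P$ Gaussian features, proportionally many samples, and Gaussian coefficients whose signal spectrum is bounded away from zero and infinity. An oracle sees the coefficients and picks one of $e^{rP}$ coarse-graining channels, which may be nonlinear, noisy and of any output dimension.
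We determine the smallest limiting risk of ridge regression at every rate $r$. It is given exactly by the Maxwell construction for the van der Waals fluid. The optimal channel splits one band of the signal spectrum between two levels, set by the coexisting liquid and gas volumes, and spends no information on the other modes.
This channel is invertible, and any scheme that discards a fixed fraction of the predictive information is worse by an explicit margin.
For isotropic data we also find the exact optimal risk for projections and for unrestricted learners, and we show that the three risks are strictly ordered at every positive rate.
\end{abstract}
\maketitle

Information about a task reaches a learner by two routes. One is the training sample. The other is the set of decisions taken before training, such as which features to keep. When preprocessing is chosen with the task in mind, it takes information away along the first route and adds information along the second. An improvement in performance does not by itself tell us which of the two deserves the credit.

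Nguyen, Schwab and Ngampruetikorn recently introduced a model in which this question can be made precise~\cite{nguyen}. They pass the inputs of a ridge regression through a \emph{coarse-graining} channel and record the fraction $\kappa$ of predictive information that it destroys. Their high-pass scheme deletes the features with the smallest coefficients, and it beats optimally tuned ridge regression at intermediate $\kappa$. The scheme is built from the true coefficients, however, so the choice of channel is itself a message about the task.

Existing theory does not put a price on this message. The best weighted ridge penalty is known once the second moment of the coefficients is given~\cite{wu}, but that takes the knowledge for granted. The information bottleneck~\cite{chechik} limits what a representation retains about each input, and leaves the channel free to depend on the task. How much must a coarse graining know in order to deliver a given risk? And is deleting features a good use of that knowledge?

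Here we answer both questions for Gaussian linear regression in the high-dimensional limit. We optimize over all channels, allow anisotropic data, and prove matching upper and lower bounds on the risk. The optimization turns out to be the equilibrium problem of a van der Waals fluid. We then show that information loss always carries a penalty. Finally, we specialize to isotropic data and compare the optimal channel with projections and with unrestricted learners.

We start from the model of Ref.~\cite{nguyen}, with features $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^P$ and responses $y\mid x\sim\mathcal N(\beta\tran x,\sigma^2)$. We draw the task as $\beta\sim\mathcal N(0,\Gamma/P)$ and take $\Sigma$ and $\Gamma$ to be known and invertible. A fixed linear change of features can be absorbed into any channel. Measuring risk in units of $\sigma^2$, we may therefore assume
\begin{equation}\label{eq:model}
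 x\sim\mathcal N(0,I_P),\quad y=\beta\tran x+\epsilon,\quad \beta\sim\mathcal N(0,A/P),
\end{equation}
where $\epsilon\sim\mathcal N(0,1)$ and $A=\diag(a_1,\dots,a_P)$ lists the eigenvalues of $\Sigma^{1/2}\Gamma\Sigma^{1/2}/\sigma^2$. We assume throughout that this \emph{signal spectrum} stays in a fixed compact subinterval of $(0,\infty)$ and that its empirical distribution converges to $F$. The signal-to-noise ratio $\|\beta\|^2$ then converges to $S=\int a\,dF$. The $N$ independent training pairs form $X\in\mathbb R^{P\times N}$ and $Y\in\mathbb R^N$, and $P/N\to\gamma\in(0,\infty)$.

A channel $Q_{\tilde x|x}$ is any random map from $\mathbb R^P$ to a Euclidean space, applied independently to every training and test input. Ridge regression with strength $\lambda>0$ predicts
\begin{equation}\label{eq:ridge}
 \hat y(\tilde x)=\tilde x\tran(\tilde X\tilde X\tran+\lambda NI)^{-1}\tilde XY,
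\end{equation}
and its risk on task $\beta$ is $R=\E[(\hat y(\tilde x)-\beta\tran x)^2\mid\beta]$. As in Ref.~\cite{nguyen}, the coarse-graining factor and the misspecification bias are, at fixed $\beta$,
\begin{equation}
 \kappa=1-\frac{I(\tilde x;y)}{I(x;y)},\qquad
 \mathcal M=\E\big[(\beta\tran x-\E[y\mid\tilde x])^2\big].
\end{equation}

We measure task knowledge by counting alternatives. A \emph{scheme of rate $r$} consists of a library of at most $e^{rP}$ pairs $(Q_k,\lambda_k)$, fixed before the task is drawn, and a rule $k=k(\beta)$ for selecting one. The rule sees the task but not the training sample. For example, a high-pass scheme that keeps $qP$ features chooses among $\binom{P}{qP}$ masks, so its rate is the binary entropy of $q$. A bar denotes an average over $\beta$, with the selected channel used for each task. Our object is the smallest $\bar R$ at a given rate. Table~\ref{tab:symbols} collects the notation.

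\begin{table}[t]
\caption{\label{tab:symbols}Main symbols. Information is measured in nats.}
\begin{tabular}{@{}c@{\quad}p{6.5cm}@{}}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\\midrule
$F$, $S$ & Signal spectrum and its mean.\\
$r$ & Task information per feature.\\
$\tau$ & Effective noise, $\gamma(1+\text{risk})$.\\
\addlinespace
$u$ & Signal of a mode in units of $\tau$.\\
$T$ & Temperature, the multiplier conjugate to $2r$.\\
$u_-$, $u_+$ & Coexisting liquid and gas values of $u$.\\
\addlinespace
$q$, $\eta$ & Fractions of dimensions and of signal in the pass band.\\
\bottomrule
\end{tabular}
\end{table}

Whatever the channel, the prediction~\eqref{eq:ridge} is linear in $Y$. Its average risk thus depends on the distribution of tasks only through a second moment. For $C\succeq0$ define
\begin{equation}
 G_C=(PC^{-1}+XX\tran)^{-1},\qquad e(C)=\E\tr G_C,
\end{equation}
by continuity if $C$ is singular, and let $\hat\beta_C=G_CXY$. Suppose that $\beta$ is independent of the inputs and of all noise, with $\E\beta\beta\tran=C/P$. It need not be centered or Gaussian. Direct calculation shows that, given $X$, the error $\beta-\hat\beta_C$ has second moment $G_C$ and satisfies $\E[(\beta-\hat\beta_C)Y\tran\mid X]=0$. Conditioning on all inputs and channel noise then gives
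\begin{equation}\label{eq:pyth}
 \E(\hat y-\beta\tran x)^2=e(C)+\E(\hat y-\hat\beta_C\tran x)^2
\end{equation}
for every predictor that is linear in $Y$. The last term vanishes for ridge regression on $\tilde x=C^{1/2}x$ with $\lambda=P/N$. We call this pair the \emph{filter} $C$; it is the optimally weighted ridge regression of Ref.~\cite{wu}.

To evaluate $e(C)$, let $\rho(C)$ be the root of
\begin{equation}\label{eq:H}
 H_C(t)=\frac{t}{1+t}-\frac{\gamma}{P}\tr\frac{C}{C+\gamma(1+t)},\qquad t\ge0.
\end{equation}
We have $(1+t)^{-2}\le H_C'(t)\le1+\gamma$, so the root is unique. Both $\rho(C)$ and $e(C)$ are at most $\tr C/P$. For every fixed $L$, and uniformly in $C$,
\begin{subequations}\label{eq:equiv}
\begin{align}
 e(C)&=\rho(C)+o(1) &&\text{if }\|C\|\le L,\label{eq:equiv-a}\\
 e(C)&\ge\rho(C)-o(1) &&\text{if }\tr C\le LP.\label{eq:equiv-b}
\end{align}
\end{subequations}

The first line is the standard limit of optimally tuned ridge regression~\cite{dobriban,wu}. We include a proof because we need the uniformity. By rotation invariance and continuity, take $C=\diag(c_i)\succ0$. Put $G=G_C$, $e=e(C)$, $K=I_N+X\tran CX/P$ and $m=\E\tr K^{-1}$. Schur complements give
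\begin{equation}
 (K^{-1})_{nn}=\frac1{1+W_n},\qquad 1-\frac{PG_{ii}}{c_i}=\frac{c_iZ_i}{1+c_iZ_i},
\end{equation}
where $W_n=x_n\tran G_{(n)}x_n$ and $Z_i=z_i\tran K_{(i)}^{-1}z_i/P$. Here $z_i$ is the $i$th row of $X$, the matrix $G_{(n)}$ omits sample $n$, and $K_{(i)}$ omits feature $i$. Removing a sample changes $\tr G$ by at most $L/P$, and removing a feature changes $\tr K^{-1}$ by at most one. Hence $\E W_n=e+O(1/P)$ and $\E Z_i=m/P+O(1/P)$. By the Efron--Stein inequality, $\tr G_{(n)}$ and $\tr K_{(i)}^{-1}/P$ have variance $O(1/P)$. So do $W_n$ and $Z_i$, because $\|G_{(n)}\|\le L/P$ and $\|K_{(i)}^{-1}\|\le1$. It follows that $m/N=1/(1+e)+o(1)$ and that $Z_i=1/[\gamma(1+e)]+o(1)$ in mean square. Taking expectations in the identity
\begin{equation}
 N-\tr K^{-1}=\tr(GXX\tran)=\sum\nolimits_i(1-PG_{ii}/c_i)
\end{equation}
gives $H_C(e)=o(1)$, which proves Eq.~\eqref{eq:equiv-a}. For Eq.~\eqref{eq:equiv-b}, cap the eigenvalues of $C$ at $L'$. This cannot increase $e$, and it changes $H_C$ on $[0,L]$, hence $\rho$, by $O(1/L')$. Apply Eq.~\eqref{eq:equiv-a} and let $L'\to\infty$.

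Once the index $k$ is known, the second moment of the task changes from $A/P$ to some $C_k/P$. These matrices must average to the prior, and $rP$ nats can shrink the volume of the prior only by a factor $e^{rP}$. This suggests the scalar problem
\begin{equation}\label{eq:phi}
 \phi(\tau,r)=\inf\Big\{\E\frac{c}{c+\tau}:\ \E[c\mid a]=a,\ \tfrac12\E\ln\frac ac\le r\Big\},
\end{equation}
where $a\sim F$ and $c>0$ are jointly distributed. The function $\phi$ is nonincreasing in $\tau$, Lipschitz in $\ln\tau$ and at most $S/\tau$. The equations
\begin{equation}\label{eq:Ropt}
 \frac{\Ro}{1+\Ro}=\gamma\,\phi(\tau,r),\qquad\tau=\gamma(1+\Ro)
\end{equation}
therefore have a unique solution $\Ro(r)$. At $r=0$ only $c=a$ is allowed, and $R_0\equiv\Ro(0)$ is the Bayes risk without task knowledge. Mixing an admissible law with $c=a$ gives $\phi(\tau,(1-\delta)r)\le\phi(\tau,r)+\delta$, so $\Ro$ is continuous for $r>0$. We first solve Eq.~\eqref{eq:phi} and then prove that $\Ro$ is the optimal risk.

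A Lagrange multiplier $T$ for the rate leads to the function
\begin{equation}\label{eq:f}
 f_T(u)=\frac{u}{1+u}-T\ln u .
\end{equation}
In terms of $v=1+u$, its slope obeys
\begin{equation}\label{eq:vdw}
 -f_T'=\frac{T}{v-1}-\frac1{v^2}.
\end{equation}
This is the van der Waals equation of state, with unit attraction and unit excluded volume. The signal $u$ of a mode plays the role of the free volume of a particle, and $f_T$ is the free energy. Since $u^2f_T''=T-2u^2/(1+u)^3$, the critical point is at
\begin{equation}
 u_c=2,\qquad T_c=8/27 .
\end{equation}

We need a few facts about the Maxwell construction. For $0<T<T_c$, the function $f_T$ is concave on one interval $[s_-,s_+]$ around $2$ and strictly convex on either side. For $p>0$, compare the minima of $f_T(u)+pu$ on $(0,s_-]$ and on $[s_+,\infty)$. Their difference decreases continuously and strictly from $+\infty$ to $-\infty$ as $p$ grows. Thus exactly one line supports $f_T$ from below at two points, $u_-\le s_-$ and $u_+\ge s_+$. Replacing $f_T$ by this line on $[u_-,u_+]$ gives a convex, continuously differentiable function $\hat f_T\le f_T$. The inequality is strict exactly on $(u_-,u_+)$, which is the set of points where $f_T$ has no supporting line.

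Raising $T$ adds a convex function to $f_T$, so the interval $(u_-,u_+)$ shrinks. Its endpoints are therefore locally bounded in $(0,\infty)$, and uniqueness of the double tangent makes them continuous in $T$. As $T\to T_c$, strict convexity of $f_{T_c}$ forces $u_\pm\to2$. As $T\to0$, strict concavity of $f_0$ forces $u_-\to0$ and $u_+\to\infty$.

Now let each mode separate into phases. If $u\notin(u_-,u_+)$, set $U=u$. Otherwise set $U=u_+$ with probability $q$ and $U=u_-$ with probability $1-q$, where
\begin{equation}\label{eq:lever}
 q=\frac{u-u_-}{u_+-u_-},\qquad\eta=\frac{q\,u_+}{u}.
\end{equation}
This lever rule ensures $\E U=u$, and $\eta$ is the share of the signal in the upper phase. Define $\phi_T(u)=\E[U/(1+U)]$ and $j_T(u)=\frac12\E\ln(u/U)$. Outside the coexistence interval these equal $u/(1+u)$ and $0$. Inside it,
\begin{equation}\label{eq:inside}
 \phi_T(u)=\frac{u+u_-u_+}{(1+u_-)(1+u_+)},\quad j_T(u)=\tfrac12D(q\|\eta),
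\end{equation}
where $D(q\|\eta)=q\ln\frac q\eta+(1-q)\ln\frac{1-q}{1-\eta}$. In both cases $\hat f_T(u)=\E f_T(U)$, that is,
\begin{equation}\label{eq:envelope}
 \hat f_T(u)+T\ln u=\phi_T(u)+2Tj_T(u).
\end{equation}

By the facts above, $\int j_T(a/\tau)\,dF$ is continuous in $T$, vanishes as $T\to T_c$ and diverges as $T\to0$. For each $r>0$ we can thus choose $T$ so that
\begin{subequations}\label{eq:solution}
\begin{equation}\label{eq:rate}
 r=\int j_T(a/\tau)\,dF(a).
\end{equation}
For this temperature,
\begin{equation}\label{eq:energy}
 \phi(\tau,r)=\int\phi_T(a/\tau)\,dF(a).
\end{equation}
\end{subequations}
Indeed, $c=\tau U$ with $u=a/\tau$ is admissible and attains this value. For any other admissible $c$, Jensen's inequality gives
\begin{align}
 \E\frac c{c+\tau}&=\E f_T(c/\tau)+T\E\ln(c/\tau)\nonumber\\
 &\ge\int\big[\hat f_T(a/\tau)+T\ln(a/\tau)\big]dF-2Tr,\label{eq:dual}
\end{align}
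and the last line equals Eq.~\eqref{eq:energy} by Eqs.~\eqref{eq:envelope} and~\eqref{eq:rate}. Since $u/(1+u)$ is strictly concave, we also have $\Ro(r)<R_0$ for all $r>0$.

We can now state our main result. \emph{In the model~\eqref{eq:model}, for every $r>0$, the infimum of $\bar R$ over schemes of rate $r$ converges to $\Ro(r)$, given by Eqs.~\eqref{eq:Ropt} and~\eqref{eq:solution}. Libraries of invertible linear filters attain this limit. Moreover, every sequence of schemes of rate $r$ satisfies}
\begin{equation}\label{eq:main}
 \bar R\ \ge\ \Ro(r)+\frac{\bar{\mathcal M}^2}{\bar{\mathcal M}+\gamma(1+S)}-o(1),
\end{equation}
\emph{where $\bar{\mathcal M}\ge(1+S)^{\bar\kappa}-1-o(1)$.} We prove in turn the lower bound $\Ro$, the penalty term, and attainability.

For the lower bound, fix the $\tau$ and $T$ that solve Eqs.~\eqref{eq:Ropt} and~\eqref{eq:rate}. Let $p_k>0$ be the probability that a scheme selects $k$, and let $C_k=P\,\E[\beta\beta\tran\mid k]$. The law of $\beta$ given $k$ has relative entropy $\ln(1/p_k)$ with respect to the prior. A centered Gaussian maximizes entropy at fixed second moment, so
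\begin{equation}\label{eq:kl}
 2\ln\frac1{p_k}\ge\tr[A^{-1}(C_k-A)]+\ln\frac{\det A}{\det C_k}.
\end{equation}
The indices with $p_k<e^{-rP-\sqrt P}$ have total probability at most $e^{-\sqrt P}$. In addition, for any deterministic diagonal matrix $\Lambda$ of bounded norm,
\begin{equation}
 \E\big|\tr\Lambda(C_k-A)\big|\le\E\big|P\beta\tran\Lambda\beta-\tr\Lambda A\big|=O(\sqrt P).
\end{equation}
We apply this to $\Lambda=A^{-1}$ and to $\Lambda=\hat f_T'(A/\tau)$. Outside a set of indices of vanishing probability, both traces are at most $P^{3/4}$ in modulus. Hence $\tr C_k=O(P)$ and, by Eq.~\eqref{eq:kl},
\begin{equation}\label{eq:logdet}
 \ln\det C_k\ge\ln\det A-2rP-o(P).
\end{equation}
Call these indices typical. The diagonal entries of $C_k$ are doubly stochastic averages of its eigenvalues. Convexity, followed by the tangent inequality at $a_i/\tau$, gives for typical $k$
\begin{equation}\label{eq:klein}
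 \tr\hat f_T\Big(\frac{C_k}\tau\Big)\ge\sum_i\hat f_T\Big(\frac{(C_k)_{ii}}\tau\Big)\ge\tr\hat f_T\Big(\frac A\tau\Big)-o(P).
\end{equation}
We now repeat the calculation~\eqref{eq:dual} with Eqs.~\eqref{eq:logdet} and~\eqref{eq:klein}, and obtain
\begin{equation}\label{eq:slack}
 \frac1P\tr\frac{C_k}{C_k+\tau}\ge\phi(\tau,r)+g_k-o(1),
\end{equation}
where $g_k=\frac1P\tr[(f_T-\hat f_T)(C_k/\tau)]\ge0$. Equivalently, $H_{C_k}(\Ro)\le-\gamma g_k+o(1)$. Therefore $\rho(C_k)\ge\Ro-o(1)$, and Eq.~\eqref{eq:equiv-b} gives the same bound for $e(C_k)$. Applying Eq.~\eqref{eq:pyth} conditionally on $k$ yields
\begin{equation}\label{eq:converse}
 \bar R\ge\Ro(r)+\E(\hat y-\hat\beta_{C_k}\tran x)^2-o(1).
\end{equation}

The last expectation is where a lossy channel pays. Let $V_k=\E\Cov(x\mid\tilde x)$ for channel $k$, so that $0\preceq V_k\preceq I_P$ and $\mathcal M=\beta\tran V_k\beta$. Given $k$ and the training data, $\hat y$ is a function of $\tilde x$. Its mean squared distance from $\hat\beta\tran x$ is thus at least $\hat\beta\tran V_k\hat\beta$, where $\hat\beta=\hat\beta_{C_k}$.

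Condition on $k$ and work in an eigenbasis of $C_k$, with eigenvalues $c_i$. The matrix $\E\hat\beta\hat\beta\tran=C_k/P-\E G_{C_k}$ is diagonal, as we see by flipping the signs of rows of $X$. The statistic $\xi_i=(XY)_i/N$ is linear in $Y$, so $\E\hat\beta_i\xi_i=\E\beta_i\xi_i=c_i/P$. Also $\Var(\xi_i\mid\beta)=(1+\|\beta\|^2+\beta_i^2)/N$. The Cauchy--Schwarz inequality gives
\begin{equation}
 \E\hat\beta_i^2\ge\frac{(c_i/P)^2}{(1+\frac1N)c_i/P+\frac1N(1+\tr C_k/P)}.
\end{equation}
We sum over $k$ and $i$ with weights $p_k(V_k)_{ii}$. The weighted sum of $c_i/P$ is $\bar{\mathcal M}$, and $\tr V_k\le P$. A second use of Cauchy--Schwarz gives
\begin{equation}
 \E(\hat y-\hat\beta\tran x)^2\ge\frac{\bar{\mathcal M}^2}{(1+\frac1N)\bar{\mathcal M}+\frac PN(1+\E\|\beta\|^2)},
\end{equation}
which proves Eq.~\eqref{eq:main}. Finally, the mean squared error of predicting $y$ from $\tilde x$ is $1+\mathcal M$. The Gaussian entropy bound then gives $I(x;y)-I(\tilde x;y)\le\frac12\ln(1+\mathcal M)$, that is, $\mathcal M\ge(1+\|\beta\|^2)^\kappa-1$. Since $\E\big|\|\beta\|^2-S\big|\to0$, Jensen's inequality yields the stated bound on $\bar{\mathcal M}$.

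To attain $\Ro$ we use a random library, in the manner of Shannon's source coding argument and of random subspace codebooks~\cite{dai}. Fix $0<r'<r$ and take $\tau$ and $T$ from the solution at rate $r'$. Divide the range of the $a_i$ into finitely many short intervals whose endpoints are not atoms of $F$. This divides the coordinates into blocks. Let block $b$ have size $n_b$, and let $a_b$ be the right endpoint of its interval. If $a_b/\tau\notin(u_-,u_+)$, or if the interval has no mass under $F$, set $C=a_bI$ on the block. On each remaining block set
\begin{equation}\label{eq:filter}
 C=\tau u_+\Pi_b+\tau u_-(I-\Pi_b).
\end{equation}
Here the $\Pi_b$ are independent, uniformly random orthogonal projections of rank $\lfloor q_bn_b\rfloor$, and $(q_b,\eta_b)$ is given by Eq.~\eqref{eq:lever} at $u=a_b/\tau$. The spectrum of $C$ is deterministic. By Eq.~\eqref{eq:equiv-a} and continuity of $\phi_T$, the limit of $e(C)$ is as close to $\Ro(r')$ as we wish if the intervals are short enough.

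Say that $C$ \emph{matches} $\beta$ if $\|\Pi_b\beta_b\|^2/\|\beta_b\|^2$ is within $1/P$ of $\eta_b$ in every split block. At fixed $\beta$ these ratios are independent beta variables. By Stirling's formula, their densities at $t$ are $\exp[-\frac{n_b}2D(q_b\|t)+o(P)]$, uniformly on compact subsets of $(0,1)$. A match thus has probability
\begin{equation}
 \exp\Big[-\sum\nolimits_bn_b\,j_T(a_b/\tau)+o(P)\Big].
\end{equation}
For short intervals this exceeds $e^{-(r-\delta)P}$ for some $\delta>0$, by Eq.~\eqref{eq:rate} at rate $r'$. A library of $\lfloor e^{rP}\rfloor$ independent filters then fails to contain a match with probability at most $\exp(-e^{\delta P}/2)$. We select a matching filter whenever there is one.

The risk of the filter $C$ on a fixed task has the form $\beta\tran B\beta+w$, with $B=P^2\E[C^{-1}G_C^2C^{-1}]\succeq0$ and $w\ge0$. The norm of $B$ is bounded, and Eq.~\eqref{eq:pyth} gives $\tr(BC)/P+w=e(C)$. By rotation invariance of $X$, the matrix $B$ commutes with every orthogonal matrix that commutes with $C$. It is therefore a scalar on each of the finitely many eigenspaces of $C$.

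With probability tending to one, $\|\beta_b\|^2\le a_bn_b/P+o(1)$ in every block. The lever rule gives $\eta_ba_b=q_b\tau u_+$ and $(1-\eta_b)a_b=(1-q_b)\tau u_-$. So in each eigenspace, the squared norm of a matched $\beta$ is at most the corresponding trace of $C/P$, up to $o(1)$. Its risk is then at most $e(C)+o(1)$. The exceptional tasks contribute $o(1)$ to the average, since every risk is $O(1+\|\beta\|^2)$. Some realization of the library does at least as well as the average. Refining the intervals and letting $r'\to r$ completes the proof.

The phase separation is forced on every optimal scheme. \emph{If schemes of rate $r$ have $\bar R\to\Ro(r)$, their predictions agree asymptotically in mean square with those of the filters $C_k$. The fraction of eigenvalues of $C_k/\tau$ in any closed subinterval of $(u_-,u_+)$ tends to zero in probability.} The first claim follows from Eq.~\eqref{eq:converse}. For the second, $\E e(C_k)\le\bar R$ and the lower bound for typical indices together imply $\rho(C_k)\to\Ro$ in probability. Then $H_{C_k}(\Ro)\to0$, so $g_k\to0$ by Eq.~\eqref{eq:slack}, while $f_T-\hat f_T$ has a positive minimum on the subinterval.

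The critical point sets an exchange rate between task information and data. Equation~\eqref{eq:Ropt} can be rewritten as $1/\gamma=1/\tau+\phi(\tau,r)$, which is the number of samples per feature needed to bring the effective noise down to $\tau$. For every spectrum $F$,
\begin{equation}\label{eq:exchange}
 2Tr\le\phi(\tau,0)-\phi(\tau,r)\le\frac{16}{27}\,r,
\end{equation}
with $T$ given by Eq.~\eqref{eq:rate}. The left inequality follows from Eq.~\eqref{eq:envelope} and $\hat f_T\le f_T$. The right one is Eq.~\eqref{eq:dual} at $T_c$, where $f_{T_c}$ is already convex. \emph{At fixed effective noise, one nat of task information replaces at most $16/27$ of a training sample.}

This constant is sharp. If $2\tau$ lies in the support of $F$, the integral~\eqref{eq:rate} is positive for every $T<T_c$, so $r\to0$ forces $T\to T_c$. The first nats are then spent on modes whose signal is twice the effective noise. Near this point $j_T(u)\sim(u-u_-)(u_+-u)/16$. If $F$ has a continuous positive density at $2\tau$, we find $r\sim\tau F'(2\tau)(u_+-u_-)^3/96$, so the spectral gap opens as $r^{1/3}$.

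We now specialize to isotropic data, $\Sigma=I_P$ and $A=SI_P$. There is a single block, and Eq.~\eqref{eq:rate} places it inside the coexistence interval for every $r>0$. After rescaling, the optimal channel is
\begin{equation}\label{eq:twoband}
 \tilde x=\Pi x+e^{-z}(I_P-\Pi)x,\qquad e^{2z}=u_+/u_-,
\end{equation}
with $\lambda=\gamma/(\tau u_+)$. It has a sharp boundary between a pass band and a stop band, as in Ref.~\cite{nguyen}, but the stop band is only attenuated. The Gibbs--Lekner parametrization of the coexistence curve~\cite{lekner} reads
\begin{equation}
 u_\pm=e^{\pm z}\,\frac{\sinh z\cosh z-z}{z\cosh z-\sinh z},
\end{equation}
where $2z$ is the entropy of vaporization. Equation~\eqref{eq:Ropt} becomes linear in the risk, and we obtain
\begin{equation}\label{eq:iso}
 \Ro=\frac{S+\gamma u_-u_+}{(1+u_-)(1+u_+)-\gamma u_-u_+},\quad r=\tfrac12D(q\|\eta),
\end{equation}
with $q$ and $\eta$ from Eq.~\eqref{eq:lever} at $u=S/[\gamma(1+\Ro)]$.

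In this case attainability does not need the Gaussian prior. A $1/P$-net of the unit sphere has $e^{O(P\ln P)}$ points, whereas the probability of missing any one of them is doubly exponentially small. A single library therefore reaches risk $\Ro+o(1)$ for every task with $\|\beta\|^2\le S+o(1)$. This includes the uniformly distributed coefficients used in Ref.~\cite{nguyen}.

How much is lost by deleting the stop band? For a projection that keeps a fraction $q$ of the dimensions and $\eta$ of the signal, the optimally tuned risk $R^*(q,\eta)$ of Ref.~\cite{nguyen} is the nonnegative root of
\begin{equation}\label{eq:Rstar}
 R^*=(1-\eta)S+\frac{\eta S\,q\gamma(1+R^*)}{\eta S+q\gamma(1+R^*)},
\end{equation}
which extends continuously to $[0,1]^2$. \emph{For isotropic data and $r>0$, the smallest limiting risk of schemes whose channels are orthogonal projections is}
\begin{equation}\label{eq:proj}
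 \Rp(r)=\min_{D(q\|\eta)\le2r}R^*(q,\eta)\ >\ \Ro(r).
\end{equation}
Each point of the risk landscape of Ref.~\cite{nguyen} thus has a price of $\frac12D(q\|\eta)$ nats per feature.

To see this, fix a projection $\Pi$ and a task with $\|\beta\|^2=s$. The deleted features act as independent noise and raise the noise variance to $\tilde\sigma^2=1+(1-\eta)s$. The risk is unchanged by rotating $\Pi\beta$ within the range of $\Pi$. Averaging over these rotations and using Eq.~\eqref{eq:pyth} gives
\begin{equation}\label{eq:projlower}
 R\ge(1-\eta)s+\tilde\sigma^2\,e\Big(\frac{\eta s}{q\tilde\sigma^2}\Pi\Big),
\end{equation}
with equality for tuned $\lambda$ when $q,\eta>0$. (For $q=0$ the risk is $s$.) By Eq.~\eqref{eq:equiv-b}, the right side is at least $R^*(q,\eta)-o(1)$ as $s\to S$, uniformly in $q$ and $\eta$. For a fixed projection and a uniformly random direction, $D(q\|\eta)\ge2t>0$ has probability at most $2e^{-tP}$~\cite[Lemma 2.2]{dasgupta}. By a union bound, with probability tending to one all members of the library have $D(q\|\eta)\le2r+o(1)$. Since $D$ is lower semicontinuous, the lower bound follows.

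For attainability, move a minimizer slightly toward $(\frac12,\frac12)$. Convexity of $D$ makes it an interior point with $D<2r$. The random library above then contains a matching projection with probability tending to one, and Eqs.~\eqref{eq:projlower} and~\eqref{eq:equiv-a} give its risk. For strictness, suppose first that the minimizer has $\eta<1$. These libraries then have $\bar{\mathcal M}$ arbitrarily close to $(1-\eta)S>0$, and Eq.~\eqref{eq:main} applies. If instead $\eta=1$, then $q=1$ and $\Rp=R_0>\Ro$.

We can also ask how much is lost by insisting on ridge regression. Let each entry of the library be an arbitrary learning algorithm. Choosing an entry is then a Wyner--Ziv problem~\cite{wyner}, in which the decoder's side information $\mathcal D=(X,Y)$ has a random design that the encoder does not see. \emph{For isotropic data and $r>0$, the smallest limiting risk $\Ra(r)$ is the root in $(0,R_0)$ of}
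\begin{equation}\label{eq:any}
 \psi(R_0)-\psi(\Ra)=r,
\end{equation}
\emph{and $\Ra(r)<\Ro(r)$.} Here
\begin{equation*}
 \psi(t)=\tfrac12\ln t-\chi(t),\qquad
 \chi(t)=\frac1{2\gamma}\Big[\ln(1+t)-\frac t{1+t}\Big].
\end{equation*}

For the proof, write $G_c=G_{cI}$ and $\rho_c=\rho(cI)$ for $0<c\le S$. The map $c\mapsto\rho_c$ increases from $0$ to $R_0$ and satisfies
\begin{equation}\label{eq:rhoc}
 \frac{\rho_c}c+\frac{\rho_c}{\gamma(1+\rho_c)}=1.
\end{equation}
Since $\partial_c\ln\det G_c=Pc^{-2}\tr G_c$, Eq.~\eqref{eq:equiv-a} and the variance bound in its proof give
\begin{equation}\label{eq:J}
 \frac1{2P}\ln\frac{\det G_S}{\det G_c}\to J(c)\equiv\int_c^S\frac{\rho_t\,dt}{2t^2}=\psi(R_0)-\psi(\rho_c)
\end{equation}
in mean. The last equality follows by changing variables with Eq.~\eqref{eq:rhoc}. In particular, $\psi$ is strictly increasing on $(0,R_0]$.

Suppose that a scheme of rate $r$ has risk at most $\rho_c$. Then the posterior mean of $\beta$, given $k$ and $N$ samples, has mean squared error at most $\rho_c$. Add one more sample to $\mathcal D$, which does not affect the limit~\eqref{eq:J}, and put $\Delta=\beta-\E[\beta\mid k,\mathcal D]$. Clearly $\E\|\Delta\|^2\le\rho_c$. If $b_n$ is the posterior mean without sample $n$, the estimate $(x_n\tran b_n+\rho_cy_n)/(1+\rho_c)$ of $x_n\tran\beta$ has mean squared error at most $\rho_c/(1+\rho_c)$. The same bound therefore holds for $\E(x_n\tran\Delta)^2$. This is a one-sided form of a relation known in random linear estimation~\cite{barbier}. By Eq.~\eqref{eq:rhoc}, $\E\Delta\tran G_c^{-1}\Delta\le P+o(P)$. Comparison with the density of $\mathcal N(0,G_c)$ bounds the differential entropy,
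\begin{equation}
 h(\beta\mid k,\mathcal D)\le\tfrac12\E\ln\det(2\pi G_c)+\tfrac P2+o(P),
\end{equation}
whereas $h(\beta\mid\mathcal D)=\frac12\E\ln\det(2\pi G_S)+\frac P2$. Hence $rP\ge I(\beta;k\mid\mathcal D)\ge PJ(c)-o(P)$, which is the lower bound.

For attainability we use the one-shot coding theorem of Li and Anantharam~\cite[Theorem 3]{li}. Let $\zeta$ be a random variable generated from $\beta$ alone, with positive conditional densities. Let $b(\zeta,\mathcal D)$ be an estimate of $\beta$, and put $\iota=\ln[p(\zeta\mid\beta)/p(\zeta\mid\mathcal D)]$. The theorem provides a code with $M$ messages whose squared error is at most $t$ with probability at least
\begin{equation}\label{eq:oneshot}
 \E\frac{\mathbf 1\{\|\beta-b\|^2\le t\}}{1+e^\iota/M}.
\end{equation}
Take $\zeta$ to be $\beta$ plus Gaussian noise, with $\Cov(\beta\mid\zeta)=cI/P$, and take $b=\E[\beta\mid\zeta,\mathcal D]$. Given $X$, the error is $\mathcal N(0,G_c)$, so its squared norm tends to $\rho_c$ in probability. By Bayes' rule $\iota=\ln[p(\beta\mid\zeta,\mathcal D)/p(\beta\mid\mathcal D)]$. This is $\frac12\ln(\det G_S/\det G_c)$ plus half the difference of two chi-squared variables with $P$ degrees of freedom, so $\iota/P\to J(c)$ in probability. Thus Eq.~\eqref{eq:oneshot} tends to one if $M=\lfloor e^{rP}\rfloor$, $r>J(c)$ and $t>\rho_c$. Projecting the decoded vector onto the ball of radius $2\sqrt S$ turns this into the same asymptotic bound on the mean squared error.

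To compare $\Ra$ with $\Ro$, let $c$ now be the random variable that attains Eq.~\eqref{eq:phi} at the solution of Eq.~\eqref{eq:Ropt}. With $\tau_t=\gamma(1+t)$, define
\begin{equation}
 \Psi(t)=\tfrac12\E\ln\frac{c\,\tau_t}{c+\tau_t}-\chi(t).
\end{equation}
Its derivative has the sign of $\gamma\E[c/(c+\tau_t)]-t/(1+t)$, so its maximum is at $t=\Ro$. At that point $\E[c\tau_t/(c+\tau_t)]=\Ro$. We conclude that
\begin{equation}
 \psi(\Ro)\ge\Psi(\Ro)\ge\Psi(R_0)>\psi(R_0)-r .
\end{equation}
The first step is Jensen's inequality. The last uses $\E\ln c=\ln S-2r$ and $\E\ln(c+\tau_t)<\ln(S+\tau_t)$. Hence $\Ra<\Ro$.

These formulas show sizable differences at the parameters $S=4$ and $\gamma=1.5$ used in Ref.~\cite{nguyen}. For uniform coefficients the high-pass path is $\eta=1-(1-q)^3$. It lowers the tuned risk from $2.17$ to a minimum of $1.74$ at $q\approx0.62$, using $0.66$ nats per feature. General projections reach the same risk with $0.23$ nats. The filter~\eqref{eq:twoband} needs $0.13$ nats, about a fifth of the high-pass rate. It passes $4\%$ of the dimensions, which hold a third of the signal, and multiplies the rest by $0.29$. For Gaussian coefficients an unrestricted learner needs $0.08$ nats.

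In summary, we have found the best risk that any coarse graining can give ridge regression in this Gaussian model, as a function of what it knows about the task. The result also assigns the credit for the improvement. At equal task knowledge, an invertible filter beats every scheme with $\bar\kappa$ bounded away from zero. Deleting features helps because it conveys knowledge of the task to the learner, and it is a suboptimal way of doing so.

One part of the renormalization group analogy drawn in Ref.~\cite{nguyen} survives this optimization. We allowed arbitrary channels and a prior with no preferred directions, yet a sharp division into more and less relevant subspaces emerged. Its origin is the saturation of $u/(1+u)$. A direction costs the learner at most one degree of freedom however much signal it holds, which favors concentrating the signal. Concentration costs information, which plays the role of entropy. The competition between the two is that of Eq.~\eqref{eq:vdw}.

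The closest earlier result on optimal weighting is that of Wu and Xu~\cite{wu}, which solves the problem at $r=0$ and supplies the best filter for each $C_k$. Our contribution is to determine which matrices $C_k$ a finite rate can buy, and which of them are best. Njaradi \emph{et al.}~\cite{njaradi} optimize the size of a principal component representation and trade unlabeled against labeled samples, within that family of projections. Stiles and Wornell~\cite{stiles} extend the Gaussian information bottleneck~\cite{chechik} to several tasks, with a budget on $I(x;\tilde x)$ and a population-level loss. Katende~\cite{katende} counts bits of task advice, as we do, and trades them against the dimension of an exact linear state for a finite family of tasks. Equation~\eqref{eq:any} is a random-design counterpart of the Gaussian Wyner--Ziv function~\cite{wyner}. We are not aware of an earlier appearance of the van der Waals coexistence curve in these problems.

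Our analysis has several limits. The lower bound uses a Gaussian prior, and our formulas for projections and unrestricted learners are for isotropic data only. The channel is selected without seeing the training responses and is applied at test time too, so data-driven feature selection and training-only augmentation lie outside the model. The optimal libraries are exponentially large, and we give no efficient way to search them. On the other hand, the lower bound uses only linearity in the responses, so it applies equally to kernel regression and to least-squares gradient descent started at zero and run on a fixed schedule. It would be interesting to know whether structured libraries can approach $\Ro$, and whether networks that learn their features under an information constraint develop the spectral gap that optimality requires here.

\end{document}
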